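\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cI}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\tn}{\widetilde\nabla}

\title{\bf A Short Proof of the Theory of Decentralized Inference for Spatial Low-Rank Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank models allow likelihood inference for spatial data that are spread over a network of machines. Shi, Abdulah, Sun and Genton showed that a decentralized block descent method converges linearly to the maximum likelihood estimator, and that this estimator is consistent and asymptotically normal. This paper gives a short proof of these results. For a model of rank $m$, the negative log-likelihood and its variational majorants equal an ordinary regression criterion plus a smooth term of size $m$. One Sobolev estimate establishes this, and no chaining is needed. The algorithm is then analyzed as an inexact expectation/conditional maximization step. The proof uses fewer assumptions and gives a contraction factor that does not depend on the sample size or the rank. We also correct an auxiliary convexity statement.
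\end{abstract}

\section{Introduction}

Large spatial datasets are often stored on several machines and cannot be pooled. Low-rank models \citep{banerjee} suit this setting, because their $N$ observations are independent given an $m$-dimensional latent vector. \citet{katzfuss} used this property for distributed inference with a central server.

\citet{shi}, henceforth SASG, removed the server by applying block descent and consensus averaging to the evidence lower bound (ELBO). Their theory consists of local convexity (Theorem 1), consistency (Theorem 2), asymptotic normality (Theorem 3) and, finally, convergence of the algorithm (Theorem 4). The proofs use generic chaining, thirteen separate uniform estimates and fifteen technical lemmas. A sequel \citep{shi2} studies a different, server-based algorithm. We know of no other proof of these theorems.

The classical theory of Gaussian likelihoods \citep{mardia,bachoc14,bachoc20} suggests a shorter route, but there is an obstacle. The usual uniform bound on a quadratic form in the data is of order $N$, whereas the information about the kernel parameters is of order $m$. Projecting onto the span of the basis functions does not help, because that span moves with the parameters.

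We isolate this obstacle in a single linear statistic, the product of the transposed basis matrix and the residual vector. Morrey's inequality shows that this statistic and two of its derivatives are uniformly of order $\sqrt m$. The likelihood, the ELBO and the updates are explicit functions of it, so the product rule supplies the uniform bounds for all three.

The individual tools are known. Sobolev embedding is a standard way to make moment bounds uniform; see \citet{yoshida} and, for Gaussian likelihoods, \citet{takabatake}. The last step of our consistency proof and the diagonalization of the score follow \citet{bachoc14,bachoc20}. Block descent on the ELBO is a form of the EM algorithm \citep{dempster,neal}, here the ECM algorithm of \citet{meng}. Our comparison of Hessians is the missing information principle, which \citet{andrade} also use for a distributed EM algorithm. The descent inequality adapts \citet{beck}, and the division into an optimization gap and a consensus error follows SASG.

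Our contribution is the reduction that lets these tools prove the whole theory from four short lemmas. We obtain Theorems 2--4 of SASG, with joint in place of marginal normality and with a smaller error term. The contraction factor is bounded away from one, whereas the original argument gives $1-O(m/N)$. One clause of their Theorem 1 is false. We prove the rest of that theorem, together with a substitute for that clause. Remarks \ref{re:conv}--\ref{re:alg} give the exact relation between the two sets of statements.

Section 2 introduces consensus averaging and the model, and Section 3 recalls the algorithm. Section 4 states the results, and Section 5 concludes. Complete proofs follow in the Supplementary Material.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Dynamic Consensus Averaging}

The $J$ machines communicate through a nonnegative doubly stochastic matrix $W=(w_{ij})$ with $\rho:=\|W-J^{-1}\mathbf 1\mathbf 1^\top\|<1$. Suppose machine $j$ holds a quantity $a_j^t$ at iteration $t$. Dynamic consensus \citep{zhu} with $\kappa$ rounds per iteration computes
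\begin{equation}\label{eq:track}
y_j^0=a_j^0,\qquad y_j^t=\sum_i[W^\kappa]_{ij}\,(y_i^{t-1}+a_i^t-a_i^{t-1}).
\end{equation}
We write $\langle a_i\rangle_j:=Jy_j^t$ for the estimate of $\sum_i a_i^t$ held by machine $j$.

\subsection{Spatial Low-Rank Models}

The observations are
\[
z=X\gamma^*+B(\theta^*)\eta+\varepsilon,\qquad
\eta\sim\mathcal N_m(0,K(\theta^*)),\qquad
\varepsilon\sim\mathcal N_N(0,I/\delta^*).
\]
Here $X$ is $N\times p$, $B(\theta)$ is $N\times m$ with $m\le N$, and $X,\eta,\varepsilon$ are independent. Machine $j$ holds $n_j\ge1$ rows, denoted by $z_j,X_j,B_j$. The parameter is $\psi=(\gamma,\delta,\theta)\in\Gamma\times\mathbb S\times\Theta\subset\mathbb R^p\times\mathbb R\times\mathbb R^q$. Put $r=z-X\gamma$ and $C=\delta^{-1}I+BKB^\top$. Up to a constant, the negative log-likelihood is
\[
\cL(\psi)=\tfrac12\log\det C+\tfrac12r^\top C^{-1}r .
\]
Let $\widehat\psi$ be any measurable global minimizer.

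\section{The Decentralized Method}

For $\nu=(\mu,\Sigma)$ with $\Sigma\succ0$, the negative ELBO is $f=\sum_jf_j+h$, where
\begin{align*}
f_j(\nu,\psi)&=-\tfrac{n_j}2\log\delta+\tfrac\delta2\,l_j(\nu,\gamma,\theta),\qquad
l_j=\|r_j-B_j\mu\|^2+\tr(B_j^\top B_j\Sigma),\\
h(\nu,\theta)&=\tfrac12\{\mu^\top K^{-1}\mu+\tr(K^{-1}\Sigma)+\log\det K-\log\det\Sigma-m\}.
\end{align*}
For fixed $\psi$, it is minimized at $\nu_\psi=(\mu_\psi,\Sigma_\psi)$, where
\[
\Sigma_\psi=(\delta B^\top B+K^{-1})^{-1},\qquad \mu_\psi=\delta\Sigma_\psi B^\top r.
\]
Let $\cL_0(\gamma,\delta)=-\frac N2\log\delta+\frac\delta2\|r\|^2$ be the criterion of ordinary regression. The Woodbury identity $C^{-1}=\delta I-\delta^2B\Sigma_\psi B^\top$ and its determinant version give
\begin{equation}\label{eq:split}
\cL(\psi)=f(\nu_\psi,\psi)=\cL_0+\tfrac12\log\det K-\tfrac12\log\det\Sigma_\psi
-\tfrac{\delta^2}2(B^\top r)^\top\Sigma_\psi(B^\top r).
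\end{equation}
Hence the function $Q_\psi:=f(\nu_\psi,\cdot)$ satisfies
\begin{equation}\label{eq:major}
Q_\psi\ge\cL,\qquad Q_\psi(\psi)=\cL(\psi).
\end{equation}

We now describe one iteration of the SASG algorithm. Drop the index $t$, write $+$ for $t+1$, and evaluate each $B_i$ at $\theta_i$. Machine $j$ holds $\psi_j$ and computes $\nu_j=(\mu_j,\Sigma_j)$, $\gamma_j^+$ and $\delta_j^+$ by
\begin{align}
\Sigma_j&=\big[\delta_j\langle B_i^\top B_i\rangle_j+K^{-1}(\theta_j)\big]^{-1},\label{eq:Sigma}\\
\mu_j&=\Big[\delta_j\langle B_i^\top B_i\rangle_j+\sum_iw_{ij}K^{-1}(\theta_i)\Big]^{-1}
\delta_j\langle B_i^\top(z_i-X_i\gamma_i)\rangle_j,\label{eq:mu}\\
\gamma_j^+&=\langle X_i^\top X_i\rangle_j^{-1}\langle X_i^\top(z_i-B_i\mu_i)\rangle_j,\qquad
\delta_j^+=\langle n_i\rangle_j\big/\langle l_i(\nu_i,\gamma_i^+,\theta_i)\rangle_j.\label{eq:gd}
\end{align}
An inner solver then gives machine $j$ an approximation $\theta_j^+$ to
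\begin{equation}\label{eq:theta}
\theta_\circ^+\in\arg\min_{\theta\in\Theta}\sum_i\big\{f_i(\nu_i,\gamma_i^+,\delta_i^+,\theta)+J^{-1}h(\nu_i,\theta)\big\}.
\end{equation}
SASG use a Newton-type solver. In their analysis, as in ours, it enters only through an assumption on its accuracy.

\section{Theory}

All limits are taken as $m\to\infty$ with $m\le N$ and with $p,q$ fixed. Constants in the assumptions do not depend on $N$, $m$ or $J$. Put $D=\diag(NI_p,N,mI_q)$. With $C$ and $C_k=\partial C/\partial\theta_k$ evaluated at $\psi^*$, the nonzero blocks of the scaled Fisher information are
\begin{align*}
V_\gamma&=\frac{\E(X^\top C^{-1}X)}N,&
v_\delta&=\frac{\tr(C^{-2})}{2N(\delta^*)^4},\\
[V_\theta]_{kl}&=\frac{\tr(C^{-1}C_kC^{-1}C_l)}{2m},&
[v_{\theta\delta}]_k&=-\frac{\tr(C^{-2}C_k)}{2m(\delta^*)^2}.
\end{align*}
Let $V=\diag(V_\gamma,v_\delta,V_\theta)$. Let $\mathcal J$ be $V$ with $v_{\theta\delta}$ and its transpose inserted in the $(\theta,\delta)$ and $(\delta,\theta)$ blocks.

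\begin{assumption}\label{a1}
The sets $\Gamma$, $\mathbb S\subset(0,\infty)$ and $\Theta$ are compact, and $\psi^*$ is interior to their product.
\end{assumption}

\begin{assumption}\label{a2}
The matrices $B$, $K$, their derivatives up to order three, and $K^{-1}$ are bounded in operator norm, uniformly on the convex hull of $\Theta$.
\end{assumption}

\begin{assumption}\label{a3}
The covariate rows are independent copies of a sub-Gaussian vector.
\end{assumption}

\begin{assumption}\label{a4}
$\mathcal J\succ\lambda^*I$ for a constant $\lambda^*>0$.
\end{assumption}

\begin{assumption}\label{a5}
For each $\xi>0$ there is $c>0$ such that $\|BKB^\top(\theta)-BKB^\top(\theta^*)\|_F^2>cm$ whenever $\theta\in\Theta$ and $\|\theta-\theta^*\|>\xi$.
\end{assumption}

\begin{remark}\label{re:conv}
These are Assumptions 1--5 of SASG. We have written out two conditions that their proofs use tacitly: interiority, for the score equation, and bounds along segments, for Taylor's formula. Their proofs also take the covariates to be centered. We allow a nonzero mean as well, by setting
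\[
s=1\ \text{ for centered covariates},\qquad s=\sqrt{m/N}\ \text{ otherwise}.
\]
A reader interested only in the original setting may take $s=1$ throughout.
\end{remark}

Define $U(\xi)=\{\psi:\|\gamma-\gamma^*\|\le s\xi,\ |\delta-\delta^*|\le\xi,\ \|\theta-\theta^*\|\le\xi\}$. We consider only radii $\xi<1$ for which $U(\xi)$ is interior to the parameter space.

\begin{theorem}[Local Convexity]\label{t1}
Let Assumptions \ref{a1}--\ref{a4} hold and put $\lambda=\lambda^*/2$. For each $\epsilon>0$ there are $\xi_\epsilon,\Lambda_\epsilon>0$ such that, for large $m$ and with probability above $1-\epsilon$,
\begin{equation}\label{eq:convex}
\lambda D\prec\nabla^2F\preceq\Lambda_\epsilon D\quad\text{on }U(\xi_\epsilon)
\end{equation}
for $F=\cL$ and for every $F=Q_\psi$ with $\psi\in U(\xi_\epsilon)$. On this event, $\nabla^2\cL(\psi)\succ(m\lambda^*/2)I$ and the full Hessian of $f$ is positive definite at $(\nu_\psi,\psi)$, for all $\psi\in U(\xi_\epsilon)$.
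\end{theorem}

\begin{remark}\label{re:false}
SASG assert that the Hessian of $f$ is positive definite for \emph{all} $\nu$. This fails even at $\psi^*$. Assumption \ref{a4} forces $B(\theta^*)\ne0$, so take $\mu=xw$ with $x\in\mathbb R$ and $Bw\ne0$. Then $\partial_\delta^2f$ and $\partial_x^2f$ do not depend on $x$, while $\partial_\delta\partial_xf=x\|Bw\|^2-r^\top Bw$ is unbounded. The corresponding $2\times2$ determinant is negative for large $x$.

The factor $s$ cannot simply be dropped for uncentered covariates. Take $X=\mathbf 1$, a constant $B$ with orthonormal columns that include $\mathbf 1/\sqrt N$, $K=(\theta^{-1/2}-1)I$, $\Theta=[1/4,1/2]$, $\delta^*=1$ and $m=o(N)$. At $\delta=1$ we have $\partial_\theta^2\cL=m/(4\theta^2)-\|B^\top r\|^2/(8\theta^{3/2})$. For fixed $\gamma\ne\gamma^*$, this tends to $-\infty$ in probability.
\end{remark}

\begin{theorem}[Consistency]\label{t2}
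If Assumptions \ref{a1}--\ref{a5} hold and $m=o(N)$, then $\widehat\psi\to\psi^*$ in probability, and $\widehat\gamma-\gamma^*=\OP(N^{-1/2})$.
\end{theorem}

\begin{theorem}[Asymptotic Normality]\label{t3}
If Assumptions \ref{a1}--\ref{a5} hold and $m=o(N)$, then
\[
\Big(\sqrt N\,V_\gamma^{1/2}(\widehat\gamma-\gamma^*),\ \sqrt N\,v_\delta^{1/2}(\widehat\delta-\delta^*),\ \sqrt m\,V_\theta^{1/2}(\widehat\theta-\theta^*)\Big)\rightsquigarrow\mathcal N(0,I_{p+1+q}).
\]
\end{theorem}

The three marginal limits form Theorem 3 of SASG. For the algorithm we also use their Assumptions 9 and 10, the first in a weaker form and the second with a general precision $\omega$ in place of $1/N$.

\begin{assumption}\label{a6}
For each $\epsilon>0$ and large $m$, all iterates $\psi_j^t$ lie in $U(\xi_{\epsilon/4})$ with probability at least $1-\epsilon/4$.
\end{assumption}

\begin{assumption}\label{a7}
$\sup_{t\ge1}\sum_j\|\theta_j^t-\theta_\circ^t\|=\OP(\omega)$, where $N^{-1}\le\omega=o(1)$.
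\end{assumption}

Let $\overline\psi^{\,t}=J^{-1}\sum_j\psi_j^t$ and $\Delta_t=\cL(\overline\psi^{\,t})-\cL(\widehat\psi)$.

\begin{theorem}[Convergence]\label{t4}
Let Assumptions \ref{a1}--\ref{a7} hold, let $m=o(N)$, and let $\kappa>\kappa_0\log N/\log(1/\rho)$ for a large enough absolute constant $\kappa_0$. For each $\epsilon>0$ there are $c_\epsilon\in(0,1)$ and $M_\epsilon$, independent of $t,N,m,J$, with the following property. For large $m$, with probability at least $1-\epsilon$, for all $t\ge2$,
\begin{equation}\label{eq:main}
\Delta_{t+1}\le c_\epsilon\Delta_t+M_\epsilon m\omega^2,\qquad
\sum_j\|\psi_j^t-\overline\psi^{\,t}\|\le M_\epsilon\omega .
\end{equation}
\end{theorem}

Take $\omega=1/N$ and divide the first inequality by $N$. This gives Theorem 4 of SASG, with the additive error $O(1/N)$ improved to $O(m/N^3)$. Their conditions on the local sample sizes, on the growth of $J$ and on $\lambda_{\min}(B^\top B)$ are not needed.

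\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{t4}, if $t/\log N\to\infty$, then
\[
\max_j\|D^{1/2}(\psi_j^t-\widehat\psi)\|=\OP(\sqrt m\,\omega).
\]
In particular $\max_j\|\psi_j^t-\widehat\psi\|=\OP(\omega)$. If $m\omega^2\to0$, each $\psi_j^t$ has the limit law of Theorem \ref{t3}.
\end{corollary}

\begin{remark}\label{re:alg}
SASG leave two points unspecified. The first is how the inner precision is measured across machines. It must concern the individual outputs: under exact averaging all machines take the same Newton step, so that recursion does not reduce disagreement in $\theta$. For bounded $J$, the sum and the maximum of the errors are equivalent. If $J$ grows and only the maximum is $\OP(1/N)$, take $\omega=J/N$. Their assumption $m=o(N/J)$ gives $m\omega^2\to0$, so their descent inequality still follows. The summed disagreement is then $\OP(J/N)$, which is all that such a solver guarantees.

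The second point is the range of $t$. Recursion \eqref{eq:track} does no averaging at $t=0$, so increasing $\kappa$ does nothing to align the $\gamma_j^1$. This is why \eqref{eq:main} starts at $t=2$. If the machines share a starting point and also average at $t=0$, the same proof covers all $t\ge0$.
\end{remark}

\section{Conclusion}

The statistical and algorithmic theory of this model both follow from the decomposition \eqref{eq:split} and a uniform bound on $B^\top r$. Measuring parameters in the norm given by $D$ puts the two rates $\sqrt N$ and $\sqrt m$ on one scale, and shows that the required number of iterations is logarithmic in $N$. As in SASG, the iterates are assumed to stay near the truth and the inner solver is assumed to be accurate. We have not derived these properties for a particular initialization or solver.

\begin{thebibliography}{99}

\bibitem[Adams and Fournier(2003)]{adams}
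Adams, R. A. and Fournier, J. J. F. (2003). \emph{Sobolev Spaces}, 2nd ed. Academic Press.

\bibitem[Andrade et al.(2021)]{andrade}
Andrade, F., Figueiredo, M. A. T. and Xavier, J. (2021). Distributed Banach--Picard iteration: application to distributed parameter estimation and PCA. arXiv:2106.10665.

\bibitem[Bachoc(2014)]{bachoc14}
Bachoc, F. (2014). Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes. \emph{J. Multivariate Anal.} 125, 1--35.

\bibitem[Bachoc(2020)]{bachoc20}
Bachoc, F. (2020). Asymptotic analysis of maximum likelihood estimation of covariance parameters for Gaussian processes: an introduction with proofs. arXiv:2009.07002.

\bibitem[Banerjee et al.(2008)]{banerjee}
Banerjee, S., Gelfand, A. E., Finley, A. O. and Sang, H. (2008). Gaussian predictive process models for large spatial data sets. \emph{J. R. Stat. Soc. B} 70, 825--848.

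\bibitem[Beck and Tetruashvili(2013)]{beck}
Beck, A. and Tetruashvili, L. (2013). On the convergence of block coordinate descent type methods. \emph{SIAM J. Optim.} 23, 2037--2060.

\bibitem[Dempster et al.(1977)]{dempster}
Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. \emph{J. R. Stat. Soc. B} 39, 1--38.

\bibitem[Katzfuss and Hammerling(2017)]{katzfuss}
Katzfuss, M. and Hammerling, D. (2017). Parallel inference for massive distributed spatial data using low-rank models. \emph{Stat. Comput.} 27, 363--375.

\bibitem[Mardia and Marshall(1984)]{mardia}
Mardia, K. V. and Marshall, R. J. (1984). Maximum likelihood estimation of models for residual covariance in spatial regression. \emph{Biometrika} 71, 135--146.

\bibitem[Meng and Rubin(1993)]{meng}
Meng, X.-L. and Rubin, D. B. (1993). Maximum likelihood estimation via the ECM algorithm: a general framework. \emph{Biometrika} 80, 267--278.

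\bibitem[Neal and Hinton(1998)]{neal}
Neal, R. M. and Hinton, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In \emph{Learning in Graphical Models}, 355--368. Kluwer.

\bibitem[Shi et al.(2025a)]{shi}
Shi, J., Abdulah, S., Sun, Y. and Genton, M. G. (2025a). Decentralized inference for spatial data using low-rank models. arXiv:2502.00309.

\bibitem[Shi et al.(2025b)]{shi2}
Shi, J., Abdulah, S., Sun, Y. and Genton, M. G. (2025b). Scalable asynchronous federated modeling for spatial data. arXiv:2510.01771.

\bibitem[Takabatake et al.(2025)]{takabatake}
Takabatake, T., Yu, J. and Zhang, C. (2025). Optimal estimation for general Gaussian processes. arXiv:2509.04987.

\bibitem[Yoshida(2011)]{yoshida}
Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. \emph{Ann. Inst. Statist. Math.} 63, 431--479.

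\bibitem[Zhu and Mart\'inez(2010)]{zhu}
Zhu, M. and Mart\'inez, S. (2010). Discrete-time dynamic average consensus. \emph{Automatica} 46, 322--329.

\end{thebibliography}

\newpage
\part*{Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proofs of Theorems \ref{t1}--\ref{t3}}

The four lemmas used below are proved in Section \ref{sec:tech}, independently of the theorems. We first fix notation.

Put $b=(\gamma-\gamma^*)/s$. In the coordinates $(b,\delta,\theta)$, the set
\[
\Omega=\{\|b\|\le1\}\times\operatorname{conv}\mathbb S\times\operatorname{conv}\Theta
\]
is a fixed convex body, and $U(\xi)\subset\Omega$ has diameter $O(\xi)$. For a scalar, vector or matrix function $F$ on $\Omega$, define in these coordinates
\[
\|F\|_*=\max_{|\alpha|\le2}\Big\{\sup_x\|\partial^\alpha F(x)\|+\sup_{x\ne x'}\frac{\|\partial^\alpha F(x)-\partial^\alpha F(x')\|}{\|x-x'\|^{1/2}}\Big\}.
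\]
We write $F=\cO(a)$ when $\|F\|_*=\OP(a)$.

The normalized gradient and Hessian in $\psi$ are $\tn F=D^{-1/2}\nabla F$ and $\tn^2F=D^{-1/2}(\nabla^2F)D^{-1/2}$. Since $Ns^2\ge m$, each component of $\tn$ is a partial derivative in $(b,\delta,\theta)$ times a constant at most $m^{-1/2}$. Put $\cI=\E\tn^2\cL(\psi^*)$.

Finally, let $u=z-X\gamma^*$. The eigenvalues of $C$ lie in a fixed compact subset of $(0,\infty)$, and $\lambda^*I\preceq V_\gamma\preceq\delta^*\E X^\top X/N$. Markov's inequality and the law of large numbers therefore give, for some $c>0$,
\begin{equation}\label{eq:basic}
\|X\|_F+\|u\|=\OP(\sqrt N),\qquad \mathbb P(X^\top X\succeq cNI)\to1 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t1}]
The nonzero blocks of $\tn^2\cL_0$ are $\delta X^\top X/N$, $-X^\top r/N$ and its transpose, and $1/(2\delta^2)$. By \eqref{eq:basic}, their suprema and Lipschitz constants on $\Omega$ are $\OP(1)$. By Lemma \ref{l3}(b), $\cL$ and all $Q_\psi$ differ from $\cL_0$ by $\cO(m)$. Thus there is a single $Z=\OP(1)$ such that, for all these functions $F$ and all $\xi$,
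\begin{equation}\label{eq:osc}
\|\tn^2F(x)\|\le Z,\qquad\|\tn^2F(x)-\tn^2F(x')\|\le Z\sqrt\xi\qquad(x,x'\in U(\xi)).
\end{equation}
Lemma \ref{l4}(a,b) now gives $\tn^2\cL\succeq(\lambda^*-\oP(1)-Z\sqrt\xi)I$ on $U(\xi)$.

By \eqref{eq:major}, $Q_\psi-\cL$ has an interior minimum at $\psi\in U(\xi)$. Hence
\begin{equation}\label{eq:touch}
\nabla Q_\psi(\psi)=\nabla\cL(\psi),\qquad\nabla^2Q_\psi(\psi)\succeq\nabla^2\cL(\psi).
\end{equation}
Using \eqref{eq:osc} again, $\tn^2Q_\psi\succeq(\lambda^*-\oP(1)-2Z\sqrt\xi)I$ on $U(\xi)$. A small enough $\xi$ gives \eqref{eq:convex}.

The Hessian of $f$ in $\nu$ is positive definite, because $f$ is a positive definite quadratic in $\mu$, plus a linear function of $\Sigma$, minus $\frac12\log\det\Sigma$. At $(\nu_\psi,\psi)$ its Schur complement in the full Hessian is $\nabla^2\cL(\psi)$, since $\cL=\min_\nu f$. This proves the last claim.
\end{proof}

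\begin{proof}[Proof of Theorem \ref{t2}]
We treat $\gamma$, $\delta$ and $\theta$ in turn. Put $\ell(\delta,\theta)=\cL(\gamma^*,\delta,\theta)$.

Apply Lemma \ref{l1} conditionally on $X$, with $A=C^{-1}X$. It gives $\sup_{\delta,\theta}\|X^\top C^{-1}u\|=\OP(\sqrt N)$. So, with $v=\gamma-\gamma^*$ and with probability tending to one,
\[
\cL(\psi)-\ell(\delta,\theta)=\tfrac12v^\top X^\top C^{-1}Xv-v^\top X^\top C^{-1}u\ge c'N\|v\|^2-\OP(1)
\]
uniformly in $\psi$, for some $c'>0$. Since $\cL(\widehat\psi)\le\min_{\mathbb S\times\Theta}\ell$, we obtain
\begin{equation}\label{eq:near}
\widehat\gamma-\gamma^*=\OP(N^{-1/2}),\qquad\ell(\widehat\delta,\widehat\theta)\le\min_{\mathbb S\times\Theta}\ell+\OP(1).
\end{equation}

The variable $\|u\|^2$ has mean $N/\delta^*+O(m)$ and variance $O(N)$. By Lemma \ref{l3}(b) and $m=o(N)$, the function $\ell/N$ converges uniformly in probability to $\frac12(\delta/\delta^*-\log\delta)$. This limit is minimized only at $\delta=\delta^*$, so \eqref{eq:near} gives $\widehat\delta\to\delta^*$.

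Now put $g(\delta,\theta)=\{\ell(\delta,\theta)-\ell(\delta,\theta^*)\}/m$. The term $\cL_0$ cancels, so $g$ has Lipschitz constant $\OP(1)$ by Lemma \ref{l3}(b). By \eqref{eq:near},
\begin{equation}\label{eq:g}
g(\delta^*,\widehat\theta)=g(\widehat\delta,\widehat\theta)+\oP(1)\le\oP(1).
\end{equation}
Fix $\theta$, and write $C=C(\delta^*,\theta)$ and $C_*=C(\delta^*,\theta^*)$. The matrix $C^{-1}-C_*^{-1}$ is bounded and has rank at most $2m$, so $\operatorname{Var}g(\delta^*,\theta)=O(1/m)$. The eigenvalues $\zeta_i$ of $C^{-1/2}C_*C^{-1/2}$ lie in a fixed compact subset of $(0,\infty)$, so
\[
2m\,\E g(\delta^*,\theta)=\sum_i(\zeta_i-1-\log\zeta_i)\gtrsim\sum_i(\zeta_i-1)^2\gtrsim\|C-C_*\|_F^2 .
\]
By Assumption \ref{a5}, $\E g(\delta^*,\cdot)\ge c_\xi>0$ on $T=\{\theta\in\Theta:\|\theta-\theta^*\|>\xi\}$. Apply Chebyshev's inequality on a fixed, sufficiently fine finite net of $T$, and the Lipschitz bound between its points. This gives $\mathbb P\{\inf_Tg(\delta^*,\cdot)\ge c_\xi/2\}\to1$. By \eqref{eq:g}, $\mathbb P(\widehat\theta\in T)\to0$.
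\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
By Theorem \ref{t2} and $Ns^2\ge m$, we have $\mathbb P\{\widehat\psi\in U(\xi)\}\to1$ for every $\xi$. On this event $\nabla\cL(\widehat\psi)=0$, and so
\[
0=\tn\cL(\psi^*)+HD^{1/2}(\widehat\psi-\psi^*),
\]
where $H$ is the average of $\tn^2\cL$ along the segment from $\psi^*$ to $\widehat\psi$. By \eqref{eq:osc} and Lemma \ref{l4}(a,b), $H=V+\oP(1)$. Hence
\[
V^{1/2}D^{1/2}(\widehat\psi-\psi^*)=-\{I+\oP(1)\}V^{-1/2}\tn\cL(\psi^*),
\]
and Lemma \ref{l4}(c) completes the proof.
\end{proof}

\section{Proof of Theorem \ref{t4}}

Fix $\epsilon$, and put $U=U(\xi_{\epsilon/4})$ and $\Lambda=\Lambda_{\epsilon/4}$. For large $m$ there is an event of probability at least $1-\epsilon$ on which \eqref{eq:convex} holds on $U$, the iterates and $\widehat\psi$ lie in $U$, and the bounds in \eqref{eq:basic}, Lemma \ref{l3}(a) and Assumption \ref{a7} hold with fixed constants. We argue deterministically on this event. The constants in $\lesssim$ do not depend on $t,j,N,m,J$.

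Write $\psi=(\gamma,\delta,\theta)=\overline\psi^{\,t}$, $\psi^+=\overline\psi^{\,t+1}$ and $Q=Q_\psi$. The points
\[
\psi^{(0)}=\psi,\quad\psi^{(1)}=(\gamma^+,\delta,\theta),\quad\psi^{(2)}=(\gamma^+,\delta^+,\theta),\quad\psi^{(3)}=\psi^+
\]
lie in $U$. Let $e_k$ be the $k$th block of $\tn Q(\psi^{(k)})$, and put $e=(e_1,e_2,e_3)$. Exact block minimization would give $e=0$. Part 1 bounds the gap in terms of $e$, and Part 2 shows that $\|e\|\lesssim\sqrt m\,\omega$.

\subsection*{Part 1: Bound the gap}

Let $v=D^{1/2}(\psi^+-\psi)$, with blocks $v_k$. Strong convexity gives
\[
Q(\psi^{(k-1)})-Q(\psi^{(k)})\ge\tfrac\lambda2\|v_k\|^2-e_k^\top v_k\ge\tfrac\lambda4\|v_k\|^2-\|e_k\|^2/\lambda .
\]
Sum over $k$ and use \eqref{eq:major}:
\[
\Delta_t-\Delta_{t+1}\ge Q(\psi)-Q(\psi^+)\ge\tfrac\lambda4\|v\|^2-\|e\|^2/\lambda .
\]
By \eqref{eq:touch} and the upper bound in \eqref{eq:convex}, the $k$th block of $\tn\cL(\psi)$ has norm at most $\|e_k\|+\Lambda\|v\|$. Strong convexity of $\cL$ then gives
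\[
\Delta_t\le\frac{\|\tn\cL(\psi)\|^2}{2\lambda}\le\frac{\|e\|^2+3\Lambda^2\|v\|^2}\lambda .
\]
Eliminating $\|v\|^2$ and using $\lambda\le\Lambda$, we obtain
\begin{equation}\label{eq:descent}
\Delta_{t+1}\le\Big(1-\frac{\lambda^2}{12\Lambda^2}\Big)\Delta_t+\frac2\lambda\|e\|^2 .
\end{equation}

\subsection*{Part 2: Bound the consensus error}

Call a quantity \emph{negligible} if it is $\lesssim N^a\rho^\kappa$ for an absolute constant $a$. Write $\approx$ for equality up to a negligible error. Only finitely many exponents $a$ occur, and $\rho^\kappa\le N^{-\kappa_0}$. We choose $\kappa_0$ so that all these errors are $O(N^{-2})$. Since $J\le N$, a sum of negligible errors over the machines is negligible.

\paragraph{Part 2.1: The tracked sums.}
The iterates lie in $U$, so $n_i$, $X_i^\top X_i$, $B_i^\top B_i$ and $B_i^\top(z_i-X_i\gamma_i)$ are bounded by a fixed power of $N$. By Lemma \ref{l2}, their sums are tracked with negligible error for $t\ge1$. Thus $\langle B_i^\top B_i\rangle_j$ is positive semidefinite up to a negligible error, and it is exactly so at $t=0$. Since $K$ is bounded, the inverses in \eqref{eq:Sigma} and \eqref{eq:mu} are bounded for all $t\ge0$. So $\mu_i$, $X_i^\top(z_i-B_i\mu_i)$ and $l_i$ are also bounded by a fixed power of $N$. Lemma \ref{l2} now applies to every tracked quantity:
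\[
\langle a_i\rangle_j\approx\sum_ia_i^t\qquad(t\ge1).
\]

\paragraph{Part 2.2: Agreement of the machines.}
The quantities $\gamma_j^+$, $\delta_j^+$ and $1/\delta_j^+$ are bounded. For $t\ge1$, the updates \eqref{eq:gd} therefore give
\begin{equation}\label{eq:normal}
X^\top X\gamma_j^+\approx\sum_iX_i^\top\{z_i-B_i(\theta_i)\mu_i\},\qquad
N/\delta_j^+\approx\sum_il_i(\nu_i,\gamma_i^+,\theta_i).
\end{equation}
The right sides do not depend on $j$. Together with \eqref{eq:basic} and Assumption \ref{a7}, this shows that for $t\ge2$,
\begin{equation}\label{eq:agree}
\gamma_j\approx\gamma,\qquad\delta_j\approx\delta,\qquad
\sum_j\|\theta_j-\theta\|\le2\sum_j\|\theta_j-\theta_\circ\|\lesssim\omega .
\end{equation}
This proves the second inequality in \eqref{eq:main}. From now on $t\ge2$.

\paragraph{Part 2.3: The latent parameters.}
We compare each $\nu_j$ with a common pair $\nu'=(\mu',\Sigma')$, so that the error shared by all machines is counted only once. Put
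\begin{gather*}
A'=\sum_iB_i(\theta_i)^\top B_i(\theta_i),\qquad y'=\sum_iB_i(\theta_i)^\top(z_i-X_i\gamma),\\
\Sigma'=\{\delta A'+K^{-1}(\theta)\}^{-1},\qquad\mu'=\delta\Sigma'y'.
\end{gather*}
Assumption \ref{a2}, Lemma \ref{l3}(a) and \eqref{eq:agree} give $\|A'-B^\top B\|\lesssim\omega$ and $\|y'-B^\top r\|\lesssim\sqrt m\,\omega$, where $B$ and $r$ are evaluated at $\psi$. Use the norm $|\nu|=m^{-1/2}\|\mu\|+\|\Sigma\|$. Inversion is Lipschitz on matrices with bounded inverses, and $\|B^\top r\|\lesssim\sqrt m$. Hence
\begin{equation}\label{eq:nu1}
|\nu_\psi|\lesssim1,\qquad|\nu'-\nu_\psi|\lesssim\omega .
\end{equation}
Up to negligible errors, \eqref{eq:Sigma} and \eqref{eq:mu} differ from the definition of $\nu'$ only in their $K^{-1}$ terms. Since $W$ is nonnegative and doubly stochastic,
\begin{equation}\label{eq:nu2}
\sum_j|\nu_j-\nu'|\lesssim\sum_j\Big(\|\theta_j-\theta\|+\sum_iw_{ij}\|\theta_i-\theta\|\Big)+N^{-2}\lesssim\omega .
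\end{equation}

\paragraph{Part 2.4: Combining results.}
The minimizer $\theta_\circ^+$ in \eqref{eq:theta} is within $O(\omega)$ of $\theta^+$. It is therefore interior to $\Theta$, and so it is a stationary point. In this stationarity equation and in \eqref{eq:normal}, replace the $\gamma_i^+$ and $\delta_i^+$ by their averages, at negligible cost. The three equations become
\begin{gather*}
\sum_i\tn_\gamma f_i(\nu_i,\gamma^+,\delta,\theta_i)\approx0,\qquad
\sum_i\tn_\delta f_i(\nu_i,\gamma^+,\delta^+,\theta_i)\approx0,\\
\sum_i\tn_\theta(f_i+J^{-1}h)(\nu_i,\gamma^+,\delta^+,\theta_\circ^+)\approx0 .
\end{gather*}
Replace $\nu_i$ by $\nu'$ and $\theta_i$ by $\theta$ in each summand. By Lemma \ref{l3}(c), \eqref{eq:agree} and \eqref{eq:nu2}, the total change is $\lesssim\sqrt m\,\omega$. Each sum is now a block of $\tn f(\nu',\cdot)$. Next replace $\nu'$ by $\nu_\psi$ and $\theta_\circ^+$ by $\theta^+$. By Lemma \ref{l3}(c) for $f$ and \eqref{eq:nu1}, the change is again $\lesssim\sqrt m\,\omega$. The resulting expressions are $e_1,e_2,e_3$. Thus $\|e\|\lesssim\sqrt m\,\omega$, and \eqref{eq:descent} proves the first inequality in \eqref{eq:main}. \qed

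\medskip
For the variant in Remark \ref{re:alg}, averaging at $t=0$ amounts to starting \eqref{eq:track} from $y^{-1}=a^{-1}=0$. Part 2.1 then holds for $t\ge0$. With a common starting point, so does \eqref{eq:agree}, and the rest is unchanged.

\begin{proof}[Proof of Corollary \ref{cor}]
On the same event, \eqref{eq:convex} and $\nabla\cL(\widehat\psi)=0$ give
\[
\tfrac\lambda2\|D^{1/2}(\overline\psi^{\,t}-\widehat\psi)\|^2\le\Delta_t\lesssim N .
\]
Iterating \eqref{eq:main} gives $\Delta_t\lesssim c_\epsilon^{t-2}N+m\omega^2$, which is $\lesssim m\omega^2$ when $t/\log N\to\infty$. Finally, $\|D^{1/2}(\psi_j^t-\overline\psi^{\,t})\|\lesssim\sqrt m\,\omega$ by \eqref{eq:agree}.
\end{proof}

\section{Technical Lemmas}\label{sec:tech}

\subsection{Independent Lemmas}

Let $d=p+1+q$. We use Morrey's inequality in the following form \citep[Theorem 4.12]{adams}. For a Lipschitz function $F$ on the convex body $\Omega\subset\mathbb R^d$,
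\[
\sup_x|F(x)|+\sup_{x\ne x'}\frac{|F(x)-F(x')|}{\|x-x'\|^{1/2}}\le c_\Omega\Big(\sum_{|\alpha|\le1}\int_\Omega|\partial^\alpha F|^{2d}\Big)^{1/(2d)} .
\]
Applying it to $w^\top F$ for all unit vectors $w$ extends it to vector-valued $F$, with the same constant.

\begin{lemma}\label{l1}
Let $A$ be a nonrandom, three times differentiable matrix function on $\Omega$ with $\|\partial^\alpha A\|_F\le a$ for $|\alpha|\le3$. Let $v$ be a random vector with $\|w^\top v\|_{L^{2d}}\lesssim\|w\|$ for all $w$. Then $\E\|A^\top v\|_*^{2d}\lesssim a^{2d}$.
\end{lemma}

\begin{proof}
For a matrix $G$ with columns $g_i$, the triangle inequality in $L^d$ gives
\[
\big(\E\|G^\top v\|^{2d}\big)^{1/d}\le\sum_i\|g_i^\top v\|_{L^{2d}}^2\lesssim\|G\|_F^2 .
\]
Apply Morrey's inequality to the derivatives of $A^\top v$ of order at most two, and take expectations:
\[
\E\|A^\top v\|_*^{2d}\lesssim\sum_{|\alpha|\le3}\int_\Omega\E\|(\partial^\alpha A)^\top v\|^{2d}\lesssim a^{2d}.\qedhere
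\]
\end{proof}

\begin{lemma}\label{l2}
In \eqref{eq:track}, suppose that $\sum_j\|a_j^t\|_F^2\le M^2$ for all $t$ and that $\rho^\kappa\le1/2$. Then $\|Jy_j^t-\sum_ia_i^t\|_F\le4JM\rho^\kappa$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Double stochasticity gives $\sum_jy_j^t=\sum_ja_j^t$. The deviation $E_t=(\sum_j\|y_j^t-\overline y^{\,t}\|_F^2)^{1/2}$ satisfies $E_0\le M$ and $E_t\le\rho^\kappa(E_{t-1}+2M)$. By induction $E_t\le2M$, and hence $E_t\le4M\rho^\kappa$ for $t\ge1$.
\end{proof}

\subsection{Assumption-Dependent Lemmas}

\begin{lemma}\label{l3}
Let Assumptions \ref{a1}--\ref{a3} hold, and recall that $|\nu|=m^{-1/2}\|\mu\|+\|\Sigma\|$.
\begin{enumerate}
\item[(a)] $\|B^\top r\|_*+\max_j\|B_j^\top r_j\|_*=\OP(\sqrt m)$.
\item[(b)] $\|\cL-\cL_0\|_*+\sup_{\psi\in\Omega}\|Q_\psi-\cL_0\|_*=\OP(m)$.
\item[(c)] Suppose the quantity in (a) is $\lesssim\sqrt m$ and $|\nu|,|\nu'|\lesssim1$. Then, uniformly on $\Omega$ and over $g\in\{f_1,\dots,f_J,h,f\}$,
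\[
\|\tn g(\nu,\gamma,\delta,\theta)-\tn g(\nu',\gamma,\delta,\theta')\|\lesssim\sqrt m\,(|\nu-\nu'|+\|\theta-\theta'\|).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $A$ be either $B$ or the block diagonal matrix $\diag(B_1,\dots,B_J)$. In both cases, its derivatives up to order three have operator norm $O(1)$ and Frobenius norm $O(\sqrt m)$. We have $A^\top r=A^\top u-sA^\top Xb$. Lemma \ref{l1} gives $A^\top u=\cO(\sqrt m)$. For centered covariates it also applies to each column of $X$, whose entries are independent and sub-Gaussian. Otherwise $s\|X\|=\OP(\sqrt m)$ directly. So $A^\top r=\cO(\sqrt m)$. For the block diagonal choice, each $B_j^\top r_j$ is a subvector of $A^\top r$.

(b, c) The product rule gives $\|FG\|_*\lesssim\|F\|_*\|G\|_*$, with a constant that does not depend on the matrix sizes. Let $G=\cO(1)$ be positive definite, of size $m\times m$, with bounded inverse. The formulas $\partial G^{-1}=-G^{-1}(\partial G)G^{-1}$ and $\partial\log\det G=\tr(G^{-1}\partial G)$ show that $G^{-1}=\cO(1)$ and $\log\det G=\cO(m)$. This applies to $K$ and to $\Sigma_\psi^{-1}\succeq K^{-1}$. By (a) and \eqref{eq:split}, $\cL-\cL_0=\cO(m)$ and $\sup_\psi|\nu_\psi|=\OP(1)$.

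Now expand $f_j$, $h$ and $f$. The regression terms, which sum to $\cL_0$, involve neither $\nu$ nor $\theta$. The term $-\frac12(\log\det\Sigma+m)$ has zero gradient in $\psi$ and is $O(m)$ when $\Sigma=\Sigma_\psi$. What remains is a fixed linear combination of
\[
\delta\mu^\top y,\qquad\mu^\top G\mu,\qquad\tr(G\Sigma),\qquad\log\det K,
\]
with $y\in\{B_j^\top r_j,B^\top r\}$ and $G\in\{\delta B_j^\top B_j,\delta B^\top B,K^{-1}\}$. Under the hypotheses of (c), each such term has $\|\cdot\|_*\lesssim m$. Replacing $\nu$ by $\nu'$ changes it by $\lesssim m|\nu-\nu'|$ in that norm. This gives the rest of (b). It also gives (c), since $\tn$ contributes a factor of at most $m^{-1/2}$.
\end{proof}

\begin{lemma}\label{l4}
Let Assumptions \ref{a1}--\ref{a4} hold.
\begin{enumerate}
\item[(a)] $\cI$ and $V$ are bounded and $\succeq\lambda^*I$, and $\cI-V=O(\sqrt{m/N})$.
\item[(b)] $\tn^2\cL(\psi^*)=\cI+\oP(1)$.
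\item[(c)] If $m=o(N)$, then $V^{-1/2}\tn\cL(\psi^*)\rightsquigarrow\mathcal N(0,I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P=C^{-1}=\delta I-\delta^2B\Sigma_\psi B^\top$. In this proof, subscripts $k,l$ denote derivatives in the coordinates of $(\delta,\theta)$. The matrices $P,P_k,P_{kl}$ are bounded, and those involving a $\theta$-derivative have rank $O(m)$. At $\psi^*$,
\begin{gather*}
\partial_\gamma\cL=-X^\top Pu,\qquad\partial_k\cL=\tfrac12\{u^\top P_ku-\tr(P_kC)\},\\
\partial_\gamma^2\cL=X^\top PX,\qquad\partial_\gamma\partial_k\cL=-X^\top P_ku,\\
\partial_k\partial_l\cL=\tfrac12\tr(PC_kPC_l)+\tfrac12\{u^\top P_{kl}u-\tr(P_{kl}C)\}.
\end{gather*}

(a) Taking expectations gives $\cI=\sqrt{m/N}\,\mathcal J+(1-\sqrt{m/N})V$. The matrix $\mathcal J$ is bounded, because the $\theta$-derivatives of $C$ are bounded and have rank $O(m)$. Both $\mathcal J$ and its block diagonal part $V$ are $\succeq\lambda^*I$.

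(b) For symmetric $G$ we have $\operatorname{Var}(u^\top Gu)=2\tr\{(GC)^2\}\lesssim\|G\|_F^2$. So the entries of the $(\theta,\theta)$ block have variance $O(m)$. All other entries have variance $O(N)$. For $X^\top PX$, this follows by expanding around $\E X$, since the rows are independent with bounded fourth moments and $\|P\|_F^2+\|P\mathbf 1\|^2=O(N)$. Normalization divides the $(\theta,\theta)$ entries by $m$ and the others by at least $\sqrt{Nm}$. Every entry of $\tn^2\cL(\psi^*)$ thus has variance $O(1/m)$.

(c) Fix $w$ and put $S=w^\top V^{-1/2}\tn\cL(\psi^*)$. Given $X$, this is a linear form plus a centered quadratic form in the standard Gaussian vector $C^{-1/2}u$. After a rotation,
\[
S=\sum_k\{a_kg_k+\zeta_k(g_k^2-1)\},\qquad\max_k|\zeta_k|=O(m^{-1/2}),
\]
with independent standard normal $g_k$. The conditional covariance of $\tn\cL(\psi^*)$ is $\cI$ with $V_\gamma$ replaced by $X^\top PX/N$. By (a) and (b), $\sigma^2:=\sum_k(a_k^2+2\zeta_k^2)\to\|w\|^2$ in probability. Moreover,
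\[
\E(e^{\mathrm iS}\mid X)=\prod_k\frac{\exp\{-\mathrm i\zeta_k-a_k^2/(2-4\mathrm i\zeta_k)\}}{(1-2\mathrm i\zeta_k)^{1/2}}
=\exp\big\{-\tfrac12\sigma^2\big(1+O(m^{-1/2})\big)\big\}.
\]
Bounded convergence gives $\E e^{\mathrm iS}\to e^{-\|w\|^2/2}$, which proves (c).
\end{proof}

\end{document}
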